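# On Tree-Network Distinguishability under Time-Reversible Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. Brits, Holtgrefe, van Iersel and Martin proved that, under the Jukes-Cantor (JC) model, a network can share its leaf-pattern distribution with a tree only if it is a tree augmented with 2-blobs. We determine exactly which time-reversible rate matrices have this property, for the stationary displayed tree model with positive branch lengths and non-trivial mixing parameters. Our first result is that it holds for networks evolving under a rate matrix $Q$, against trees evolving under arbitrary reversible rate matrices, if and only if $Q$ has a non-constant eigenvector with non-zero third moment. The network may have any level, and its parameters need not be generic. The criterion is met by almost every general time-reversible matrix on three or more states, and by the HKY and Tamura-Nei models with non-uniform base frequencies. It fails for every Kimura matrix other than JC. The same criterion governs models whose edge-specific matrices share their eigenspaces. Our second result concerns the Kimura 3-parameter model with edge-specific matrices. Every binary tree on $n\ge4$ leaves whose branches are sufficiently long, in each substitution type, has exactly the distribution of a network with an $n$-blob.

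## 1. Introduction

Hybridization, recombination and horizontal gene transfer produce evolutionary histories that no tree describes. Such histories are modelled by phylogenetic networks. A Markov model of substitution on a network determines a distribution of *leaf-patterns*, the columns of a sequence alignment. Before asking which network produced this distribution, one wants to know whether it reveals that the history was reticulate at all.

Most identifiability results for networks are generic and restrict the level. Level-1 networks were treated in [9, 10] for the Jukes-Cantor (JC) and Kimura 2- and 3-parameter (K2P, K3P) models, and in [4] for equivariant models. Englander et al. [7] treated level-2 networks under JC. They also found a *trinet inequality*, which separates the three-leaf tree from three-leaf networks of small level at all parameter values (see also [6]). Brits, Holtgrefe, van Iersel and Martin [3] extended it to every level. They concluded that, under JC, a network with the distribution of a tree is *treelike*, that is, a tree augmented with 2-blobs. They asked what happens under K2P, K3P and other equivariant models, and noted the absence of such results for the general time-reversible (GTR) model.

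Here we give an exact criterion. Call a reversible rate matrix with stationary distribution $\pi$ *skewed* if it has a non-constant eigenvector $\varphi$ with
$$\sum_s\pi_s\varphi(s)^3\neq0 .$$
We prove that the non-treelike networks evolving under $Q$ are distinguishable from all trees, evolving under all reversible rate matrices, if and only if $Q$ is skewed (Theorem 5.2). The same holds for edge-specific matrices with common eigenspaces. The answer is therefore not governed by the number of parameters. It is positive for JC and for almost every GTR matrix, and negative for the Kimura models that lie between them.

In Section 3 we prove sufficiency. Without rate variation, this can also be deduced from the JC inequality of [3], once the eigenvector has been identified. We give an independent proof, which yields two further results. The first allows gamma-distributed rates, provided the tree's shape parameter is at most the network's. The second bounds the amount of conflict among the displayed trees, uniformly in the level, when distances are bounded.

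In Sections 4 and 5 we prove necessity. When the criterion fails, every tree vertex can be replaced by a non-trivial 3-blob without changing the distribution. For a single rate matrix, it is enough that the tree's matrix differs from the network's by an arbitrarily small amount. We then show that under K3P a tree with long branches is mimicked by a network with one blob incident to all $n$ leaves (Theorem 5.7). Thus the higher-level trinet inequality fails under K2P and K3P, quartet distinguishability at all parameter values fails under K3P, and tree-network distinguishability fails under the strand symmetric and general Markov models.

Several ideas have precedents. Our inequality is an adaptive form of Finner's inequality [8]. Third moments of eigenvectors were used for tree identifiability in [1]. Mixtures of trees can mimic other trees [12, 13], but those mixtures are free of the independence constraints that a network imposes. Finally, [3] thanks A. Kriebel for finding an error in an earlier version. As we recall it, an unpublished note of his gives explicit level-2 trinets with the distribution of a tree under edge-specific K2P and K3P. We have not been able to consult it, and we claim no priority for the existence of such three-leaf examples.

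## 2. Preliminaries

### 2.1. Phylogenetic Networks

A *network* $\mathcal N$ on a set $\mathcal X$ of at least three taxa is a directed acyclic graph without parallel edges. It has one *root*, with (indegree, outdegree) equal to $(0,2)$. Its other vertices are *leaves* $(1,0)$, which are identified with $\mathcal X$, *tree vertices* $(1,2)$, and *reticulations* $(2,1)$. As in [3], only the root may lie on all root-to-leaf paths. Consequently every cut edge has leaves on both sides.

A *blob* is a maximal connected subgraph without cut edges. It is *non-trivial* if it has more than one vertex, and it is an *$m$-blob* if $m$ cut edges are incident to it. A network is *treelike* if it has no non-trivial $m$-blob with $m\ge3$.

A *switching* $\sigma$ chooses one incoming edge at each reticulation. The *lineage* of a leaf is the path from it to the root that follows these choices. The union of the lineages is the *displayed tree* $\mathcal T_\sigma$. The three paths in $\mathcal T_\sigma$ between leaves $x,y,z$ share one vertex, their *median*. The paths from the median to $x,y,z$ are their *legs*.

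**Lemma 2.1.** *Let $\sigma$ range over the switchings that make prescribed choices at some (possibly no) reticulations. Fix a vertex or edge $g$ and a set $\mathcal Y\subseteq\mathcal X$. Let $C_\sigma$ be the set of leaves in $\mathcal Y$ whose lineage contains $g$. If no $C_\sigma$ properly contains another, then $C_\sigma$ does not depend on $\sigma$.*

*Proof.* It suffices to compare switchings that differ at a single reticulation $r$. The set $K\subseteq\mathcal Y$ of leaves whose lineage contains $r$ is the same for both, and only the common part of their lineages above $r$ changes. If $g$ is $r$ or lies below $r$, the two sets are equal. Otherwise they agree outside $K$, and each contains all or none of $K$. They are therefore nested, and hence equal. ∎

**Lemma 2.2.** *If $\mathcal N$ is treelike, then the legs of any three leaves are determined by the choices at three disjoint sets of reticulations. If $\mathcal N$ is not treelike, then the median of some three leaves depends on the switching.*

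*Proof.* Contracting every blob gives a tree, in which the median of $x,y,z$ is a blob with at least three incident cut edges. If $\mathcal N$ is treelike, this blob is a single vertex $\mu$. Each leg then depends only on the choices in its own component of $\mathcal N-\mu$.

Now suppose that all medians are constant, and let $B$ be an $m$-blob with $m\ge3$. Choose leaves $x,y,z$ beyond three different cut edges incident to $B$. Their median $\mu$ is a tree vertex in $B$. Deleting $\mu$ from $\mathcal T_\sigma$ divides $\mathcal X$ into three parts. These do not depend on $\sigma$, because a further leaf $w$ is in the part of $x$ exactly when $w,y,z$ have median $\mu$.

Let $e$ be an edge leaving $\mu$. The leaves whose lineage contains $e$ always form one of the three parts. By Lemma 2.1 it is always the same part.

Suppose that $e$ is not a cut edge. Then another edge $e'$ enters the set consisting of the head of $e$ and its descendants. A leaf below $e'$ is reached from the root by one path containing $e$ and by another avoiding $e$. Each path is its lineage in some switching, a contradiction. So both edges leaving $\mu$ are cut edges, and $B=\{\mu\}$. ∎

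### 2.2. Markov Models of Evolution

Fix a finite set $\Omega$ of at least two states. Give the root a distribution $\pi$, each edge a Markov matrix, and each reticulation a mixing parameter in $(0,1)$. At each site, the reticulations choose their incoming edges independently, according to the mixing parameters. The states $X_v$ then evolve on the displayed tree. The *distribution of $\mathcal N$* is the law of $(X_x)_{x\in\mathcal X}$.

Equivalently, each edge generates a state from the state at its tail, and each vertex copies the state generated by its chosen incoming edge. This local description is the graphical model viewpoint of [14].

### 2.3. Time-Reversible Models

Let $\pi$ be positive. Write $\pi(\varphi)=\sum_s\pi_s\varphi(s)$, and give $\mathbb R^\Omega$ the inner product $\pi(\varphi\varphi')$. A *commutative model* $\mathcal V$ consists of $\pi$ and an orthogonal decomposition
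$$\mathbb R^\Omega=V_0\oplus V_1\oplus\dots\oplus V_d ,$$
where $V_0$ is the space of constant functions (compare [2, 5]).

For $a\in\mathbb R^d$ we always put $a_0=1$, and we let $M(a)$ be the matrix acting on $V_i$ as multiplication by $a_i$. Products and quotients of vectors are coordinatewise, and a scalar $s$ stands for the vector $(s,\dots,s)\in\mathbb R^d$. A network *evolves under $\mathcal V$* if its root has distribution $\pi$ and each edge carries a Markov matrix $M(a)$ with $a\in(0,1)^d$. The JC, K2P and K3P models of [3] are commutative models with $d=1,2,3$.

All rate matrices below are irreducible and time-reversible. The eigenspaces of such a matrix $Q$ form a commutative model, and we denote the eigenvalues by $0,-\lambda_1,\dots,-\lambda_d$. A network *evolves under $Q$* if its root has the stationary distribution and each edge carries $e^{tQ}$ for some branch length $t>0$.

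**Definition 2.3.** A commutative model is *skewed* if $\pi(\varphi^3)\neq0$ for some $i\ge1$ and $\varphi\in V_i$. A rate matrix is *skewed* if its commutative model is.

For leaves $x,y,z$, let $a^x,a^y,a^z$ be the products of the edge vectors along their legs. These depend on the switching. By reversibility we may root the displayed tree at the median. For $\varphi\in V_i$, $\varphi'\in V_j$ and $\varphi''\in V_k$, this gives
$$\mathbb E\big[\varphi(X_x)\varphi'(X_y)\varphi''(X_z)\big]=\pi(\varphi\varphi'\varphi'')\,q_{ijk},\qquad q_{ijk}=\mathbb E\big[a^x_ia^y_ja^z_k\big].\tag{1}$$

Let $S$ be the set of $(i,j,k)\ne(0,0,0)$ for which $\pi(\varphi\varphi'\varphi'')$ is not identically zero on $V_i\times V_j\times V_k$. The *coordinates* $(q_{ijk})\in\mathbb R^S$ determine the joint law of the three leaves. The elements of $S$ containing a zero are the permutations of $(i,i,0)$. By polarization, the model is skewed exactly when $S$ contains some $(i,i,i)$.

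**Proposition 2.4.**

1. *Equal-input models on at least three states, including JC and F81, are skewed.*
2. *HKY and Tamura-Nei matrices with non-uniform $\pi$ are skewed.*
3. *For each $\pi$ on at least three states, Lebesgue-almost every reversible rate matrix is skewed.*
4. *K2P and K3P are not skewed. A Kimura rate matrix is skewed only if it is a JC matrix.*

*Proof.* The function $\mathbf 1_s-\pi_s$ has third moment $\pi_s(1-\pi_s)(1-2\pi_s)$, which is non-zero for some $s$ if $|\Omega|\ge3$. This proves (1), where $d=1$.

For (2), put $\mathrm R=\{\mathrm A,\mathrm G\}$. Three eigenvectors are $\mathbf 1_{\rm R}-\pi_{\rm R}$, $\mathbf 1_{\rm A}/\pi_{\rm A}-\mathbf 1_{\rm G}/\pi_{\rm G}$ and $\mathbf 1_{\rm C}/\pi_{\rm C}-\mathbf 1_{\rm T}/\pi_{\rm T}$. Their third moments all vanish only if $\pi_{\rm R}=1/2$, $\pi_{\rm A}=\pi_{\rm G}$ and $\pi_{\rm C}=\pi_{\rm T}$.

For (3), the reversible rate matrices form a full-dimensional subset of the self-adjoint operators on $V_0^\perp$. By (1), the cubic $\pi(\varphi^3)$ vanishes only on a null subset of the unit sphere of $V_0^\perp$. A uniformly random orthogonal conjugate of any such operator is therefore almost surely skewed. Lebesgue measure is invariant under conjugation, so Fubini's theorem gives the claim.

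In (4), each $V_i$ with $i\ge1$ is spanned by at most two non-trivial characters of $(\mathbb Z/2\mathbb Z)^2$. A product of three non-trivial characters has non-zero mean only if they are distinct. ∎

## 3. Distinguishability under Skewed Models

### 3.1. Trinet Inequality

Give each edge of $\mathcal N$ a length $\ell_e>0$. For leaves $x,y,z$, let $\ell_x,\ell_y,\ell_z$ be the random lengths of their legs. Put $\ell_{xy}=\ell_x+\ell_y$ and $\ell_{xyz}=\ell_x+\ell_y+\ell_z$.

Fix $\alpha\in(0,\infty]$. Let $\psi(t)=(1+t/\alpha)^{-\alpha}$, which is the Laplace transform of the gamma distribution with mean one and shape $\alpha$. For $\alpha=\infty$, the case of constant rates, let $\psi(t)=e^{-t}$. For a random length $\ell$ write $[\ell]=\psi^{-1}(\mathbb E\,\psi(\ell))$, and define
$$\Delta(x,y,z)=2[\ell_{xyz}]-[\ell_{xy}]-[\ell_{xz}]-[\ell_{yz}].$$

**Lemma 3.1.** *We have $\Delta(x,y,z)\ge0$. The inequality is strict if the median of $x,y,z$ depends on the switching.*

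*Proof.* Order the reticulations $r_1,r_2,\dots$ so that each precedes its ancestors. A *history* $h$ is a list of choices at an initial segment of this order. Define $[\ell]_h$ and $\Delta_h$ as above, with expectations conditional on $h$. For a complete history, $\Delta_h=0$. We prove $\Delta_h\ge0$ by backward induction.

Let $r$ be the next reticulation after $h$, and let $h',h''$ be the two extensions of $h$, with probabilities $\delta$ and $1-\delta$. The history $h$ determines which lineages contain $r$. There are two leaves, say $x$ and $y$, whose lineages both contain $r$ or both avoid it. For every completion of $h$, the path between $x$ and $y$ is then unaffected by the choice at $r$. Hence $[\ell_{xy}]$ takes the same value $c>0$ at $h$, $h'$ and $h''$.

Let $u=(u',u'')$ and $v=(v',v'')$ list the values of $[\ell_{xz}]$ and $[\ell_{yz}]$ at $h',h''$. Their values at $h$ are $\mathfrak m(u)$ and $\mathfrak m(v)$, where
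$$\mathfrak m(u)=\psi^{-1}\big(\delta\psi(u')+(1-\delta)\psi(u'')\big).$$
The function $\mathfrak m$ is strictly increasing in each argument. We claim that
$$2[\ell_{xyz}]_h\ \ge\ 2\,\mathfrak m\Big(\frac{u+v+(c,c)}2\Big)\ \ge\ \mathfrak m(u)+\mathfrak m(v)+c.\tag{2}$$
The first inequality is the induction hypothesis. For $\alpha=\infty$ the second is the Cauchy-Schwarz inequality, with equality only if $u'-v'=u''-v''$.

For $\alpha<\infty$, the number $\alpha+\mathfrak m(u)$ is the weighted power mean of exponent $-\alpha$ of $(\alpha+u',\alpha+u'')$. Such means are superadditive on positive vectors, with equality only for proportional vectors (Minkowski's inequality [11, Theorem 24]). Apply this to $(\alpha+u',\alpha+u'')$, $(\alpha+v',\alpha+v'')$ and $(c,c)$. This gives the second inequality, with equality only if $u'=u''$ and $v'=v''$. Thus $\Delta_h\ge0$.

Suppose now that $\Delta=0$. Then equality holds throughout (2) at every history. Put $\tau_x(h)=\frac12([\ell_{xy}]_h+[\ell_{xz}]_h-[\ell_{yz}]_h)$, and define $\tau_y,\tau_z$ likewise. For $\alpha=\infty$, the mean $\mathfrak m$ commutes with adding constants. So for every $\alpha$, the equality conditions show that at the step above
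$$\tau_x(h)=\tau_x(h')=\tau_x(h''),\qquad \tau_y(h)=\tau_y(h')=\tau_y(h'').\tag{3}$$
For $\alpha<\infty$ the same holds for $\tau_z$. For $\alpha=\infty$, the identity $\tau_z=[\ell_{xz}]-\tau_x$ gives $e^{-\tau_z(h)}=\delta e^{-\tau_z(h')}+(1-\delta)e^{-\tau_z(h'')}$. In both cases backward induction yields
$$e^{-\tau_w(h)}=\mathbb E[e^{-\ell_w}\mid h]\qquad\text{for all }h\text{ and }w\in\{x,y,z\}.\tag{4}$$

Assume that the median is not constant, and take a longest history $h$ that does not determine it. Its extensions $h',h''$ determine distinct medians $\mu',\mu''$. We may assume that $\mu'$ is not an ancestor of $\mu''$. Let $x,y$ be the unaffected pair at this step.

For every choice at the remaining reticulations, both medians lie on the path between $x$ and $y$. The vertex $\mu'$ is not the top of this path, so exactly one of the two lineages contains it. By Lemma 2.1 it is always the same lineage, say that of $x$. The vertices of the path between $x$ and $\mu'$ are descendants of $\mu'$, so $\mu''$ is not among them. Hence $\ell_x$ is strictly smaller under $h'$ than under $h''$, for every choice at the remaining reticulations. This contradicts (3) and (4). ∎

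### 3.2. Distinguishing Trees from Networks

**Theorem 3.2.** *Let $\mathcal N_1$ be a non-treelike network evolving under a skewed commutative model. Let $\mathcal N_2$ be a treelike network evolving under any commutative model. Then their distributions differ.*

*Proof.* Choose $\varphi\in V_i$, $i\ge1$, with $\pi(\varphi^2)=1$ and $\pi(\varphi^3)\neq0$. Give an edge of $\mathcal N_1$ with vector $a$ the length $-\log a_i$, and take $\alpha=\infty$. Put
$$m_{xy}=\mathbb E[\varphi(X_x)\varphi(X_y)],\qquad m_{xyz}=\mathbb E[\varphi(X_x)\varphi(X_y)\varphi(X_z)].$$
By (1) and Lemmas 2.2 and 3.1, some three leaves satisfy
$$\pi(\varphi^3)^2\,m_{xy}m_{xz}m_{yz}>m_{xyz}^2.\tag{5}$$
Moreover $\mathbb E[\varphi(X_y)\mid X_x]=m_{xy}\varphi(X_x)$, and similarly for the other pairs.

Suppose that $\mathcal N_2$ has the same distribution, and hence the same $\pi$. Its three legs are independent by Lemma 2.2. So $x,y,z$ have the law of a three-leaf tree whose matrices $A,B,C$ are the expected leg matrices. These commute, and they are self-adjoint and positive definite.

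The conditional expectations give $AB\varphi=m_{xy}\varphi$, $AC\varphi=m_{xz}\varphi$ and $BC\varphi=m_{yz}\varphi$. Thus $\varphi$ is an eigenvector of $A^2=(AB)(AC)(BC)^{-1}$, and so of $A$. The same holds for $B$ and $C$. If $a,b,c$ are the three eigenvalues, both sides of (5) equal $\pi(\varphi^3)^2(abc)^2$, a contradiction. ∎

With *rate variation*, each site multiplies all branch lengths by a random rate of mean one, independent of the switching.

**Theorem 3.3.** *Let a non-treelike network evolve under a skewed rate matrix $Q$, with gamma rates of shape $\alpha\in(0,\infty]$. Let a tree evolve under any rate matrix $Q'$, with gamma rates of shape $\alpha'\le\alpha$. Then their distributions differ. If $\alpha=\infty$, the tree may have any rate distribution.*

*Proof.* Take $\varphi\in V_i$ as before, and let $\ell_e$ be $\lambda_i$ times the branch length of $e$. Then $m_{xy}=\mathbb E\,\psi(\ell_{xy})$ and $m_{xyz}=\pi(\varphi^3)\,\mathbb E\,\psi(\ell_{xyz})$. Some triple has $\Delta>0$.

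Suppose that the distributions agree. Let $\chi$ be the Laplace transform of the tree's rate distribution, and let $t_{xy},t_{xyz}$ be the corresponding lengths in the tree. Then $\varphi$ is an eigenvector of $\chi(-t_{xy}Q')$. As $\chi$ is strictly decreasing, $Q'\varphi=-\lambda'\varphi$ for some $\lambda'>0$. With $\eta=\psi^{-1}\circ\chi$, it follows that $[\ell_{xy}]=\eta(\lambda't_{xy})$ and $[\ell_{xyz}]=\eta(\lambda't_{xyz})$.

The function $\eta$ equals $-\log\chi$ if $\alpha=\infty$, and $\alpha((1+t/\alpha')^{\alpha'/\alpha}-1)$ otherwise. In both cases it is concave and vanishes at $0$. Hence $[\ell_{xy}]\ge(t_{xy}/t_{xyz})[\ell_{xyz}]$. Summing over the three pairs gives $\Delta\le0$, a contradiction. ∎

For constant rates, $\Delta$ is the logarithm of the ratio of the two sides of (5), so it can be computed from the distribution and $\varphi$. The next result, proved in the appendix, shows that a small value excludes substantial conflict however many reticulations there are.

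**Proposition 3.4.** *Let $\alpha=\infty$, and fix four leaves whose pairwise distances are at most $D$ in every displayed tree. Let $\Delta^*$ be the sum of $\Delta$ over their four triples, and let $\ell_0$ be the length of the internal path of the displayed quartet. Then there is a quartet topology such that*
$$\mathbb E\big[\ell_0\,\mathbf 1\{\text{the displayed quartet has another topology}\}\big]\le C_D\sqrt{\Delta^*},$$
*where $C_D$ depends only on $D$.*

## 4. Replacements

We construct networks that mimic trees by replacing small pieces of a tree. This section provides the tools. Fix a commutative model $\mathcal V$.

A *fragment* is a directed acyclic graph with one source, the *input*, and labelled sinks, the *outputs*. Each edge has a vector, and each vertex other than the input has a positive probability distribution on its incoming edges. A fragment is *binary* if it has no parallel edges, its input and outputs have degree one, and its other vertices are tree vertices or reticulations. The edges at its input and outputs are *terminal*. A *blob fragment* is a binary fragment whose other vertices form one non-trivial blob.

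Two fragments are *equivalent* if they have the same conditional law of the outputs given the input. By the local description in Section 2.2, replacing a fragment of a network by an equivalent one preserves the distribution. Vertices of indegree and outdegree one are suppressed by multiplying their two edge vectors.

A fragment with two outputs, whose input has law $\pi$, has coordinates $q_{ijk}$ as in (1). The index $i$ refers to the input. A tree vertex with incoming vector $a$ and outgoing vectors $b,c$ has coordinates
$$\operatorname{star}(a,b,c)=(a_ib_jc_k)_{(i,j,k)\in S}.$$
We use this notation for all positive vectors, even when they do not define Markov matrices.

**Definition 4.1.** An open set $\mathcal U\subseteq(0,1)^d$ is *admissible* if it is closed under products, $M(a)$ is a Markov matrix for all $a\in\mathcal U$, and there are $t_0>0$ and a non-empty open set $O\subseteq\mathbb R^d$ with $1-t\theta\in\mathcal U$ for all $\theta\in O$ and $0<t<t_0$. A fragment is *over $\mathcal U$* if all its edge vectors lie in $\mathcal U$.

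For a non-empty open convex set with $1$ in its closure, the last condition holds with $O=1-\mathcal U$. We use three admissible sets.

- $\mathcal U_{\mathcal V}$ consists of the $a\in(0,1)^d$ for which $M(a)$ has positive entries. It is convex and contains every scalar in $(0,1)$.
- $\mathcal U_Q$ is the interior of the convex hull of the vectors $a(t)=(e^{-\lambda_it})_{i=1}^d$, $t>0$. The points $a(t),a(t+1),\dots,a(t+d)$ are affinely independent by Vandermonde's determinant, so this set is non-empty. The convex hull is closed under products, and hence so is its interior.
- For K3P, $\mathcal U_{\rm K}$ consists of the $a\in(0,1)^3$ with $a_ia_j<a_k$ whenever $\{i,j,k\}=\{1,2,3\}$. These correspond to the exponentials of K3P rate matrices with three positive rates. For $O$ we take a small neighbourhood of $(1,1,1)$.

**Lemma 4.2.** *An edge with vector in $\mathcal U_Q$ is equivalent to a binary fragment evolving under $Q$.*

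*Proof.* Write the vector as $\sum_{p=1}^mw_pa(t_p)$, with positive weights of sum one. Repeating a term if necessary, assume $m\ge3$. Take directed paths $u_1\cdots u_{m-1}$ and $r_1\cdots r_{m-1}$, and add the $m$ cross edges $(u_p,r_p)$ and $(u_{m-1},r_1)$. Join the input to $u_1$, and join $r_{m-1}$ to the output.

There is one input-output path through each cross edge. Give all other edges a small positive length, and choose the cross lengths so that these paths have lengths $t_1,\dots,t_m$. The mixing parameters can be chosen to give them probabilities $w_1,\dots,w_m$. ∎

A *fan* with $L\ge2$ branches is the following fragment. An edge with vector $a$ leads from the input to a hub. For each branch $\nu$, an edge $f^\nu$ leads from the hub to a vertex, from which edges $b^\nu$ and $c^\nu$ lead to the first and second output. Each output chooses one of its $L$ incoming edges uniformly.

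Put $B=L^{-1}\sum_\nu f^\nu b^\nu$ and $C=L^{-1}\sum_\nu f^\nu c^\nu$. When both outputs choose the branch $\nu$, the edge $f^\nu$ belongs to the leg of the input. Therefore
$$q_{ijk}=a_i\Big(B_jC_k+L^{-2}\sum_\nu b^\nu_jc^\nu_k\,(f^\nu_i-f^\nu_jf^\nu_k)\Big).\tag{6}$$
The sum vanishes if $j=0$ or $k=0$. Call a fan *regular* if the differential of its coordinates with respect to its edge vectors maps onto $\mathbb R^S$.

**Lemma 4.3.** *Let $\mathcal U$ be admissible, and let $q^*$ be the coordinates of a regular fan over $\mathcal U$. Then every point of some neighbourhood of $q^*$ in $\mathbb R^S$ is realized by a blob fragment over $\mathcal U$.*

*Proof.* Replace the hub by a binary tree. Replace each output by a chain of reticulations that selects the branches uniformly, followed by a terminal edge. The result is a blob fragment. Fix $\theta\in O$ and give all new edges the vector $1-t\theta$.

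The coordinates are polynomial in $t$ and the old edge vectors, and they reduce to (6) at $t=0$. By the implicit function theorem, for all $(t,q)$ near $(0,q^*)$ a small change of the old vectors gives coordinates $q$. For small $t>0$ all edges lie in $\mathcal U$. ∎

## 5. Networks that Mimic Trees

### 5.1. Hidden 3-blobs

**Proposition 5.1.** *Suppose that $\mathcal V$ is not skewed. Let $\mathcal U$ be admissible and let $a^*,b^*,c^*\in\mathcal U$. Then every point of some neighbourhood of $\operatorname{star}(a^*,b^*,c^*)$ is realized by a blob fragment over $\mathcal U$.*

*Proof.* By Lemma 4.3, it suffices to realize the star by a regular fan over $\mathcal U$.

*The fan.* Let $K$ be the $d\times(d+1)$ matrix with entries
$$K_{jp}=1+\eta\,(\mathbf 1\{p=j\}-\mathbf 1\{p=d+1\}).$$
For $\eta>0$ it has rank $d$, and each row has mean one. Fix $\eta$ so small that the vectors $(b^*_jK_{jp})_j$ and $(c^*_jK_{jp})_j$ lie in $\mathcal U$ for all $p$.

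Take $L=(d+1)^2$ branches, indexed by pairs $\nu=(p,p')$. Given positive vectors $a,B,C$ and $f^\nu$, set
$$b^\nu_j=B_jK_{jp}/f^\nu_j,\qquad c^\nu_k=C_kK_{kp'}/f^\nu_k .$$
This is consistent with the definition of $B$ and $C$. Let $S_+$ be the set of $(i,j,k)\in S$ with $j,k\ge1$. By (6), the coordinates outside $S_+$ are $q_{ii0}=a_iB_i$ and $q_{i0i}=a_iC_i$. On $S_+$ we have $q_{ijk}=a_iB_jC_kH_{ijk}$, where
$$H_{ijk}=1+L^{-2}\sum_{\nu=(p,p')}K_{jp}K_{kp'}\Big(\frac{f^\nu_i}{f^\nu_jf^\nu_k}-1\Big).$$

*The linear term.* Put $f^\nu=1-t\theta^\nu$. For the direction vectors $\theta$ and $\Theta$, the coordinate with index $0$ is zero. Then
$$H_{ijk}=1+\frac tL\big(\Theta^{jk}_j+\Theta^{jk}_k-\Theta^{jk}_i\big)+O(t^2),\qquad \Theta^{jk}=\frac1L\sum_{\nu=(p,p')}K_{jp}K_{kp'}\,\theta^\nu .$$
We claim that the linear map
$$(\theta^\nu)_\nu\longmapsto\big(\Theta^{jk}_j+\Theta^{jk}_k-\Theta^{jk}_i\big)_{(i,j,k)\in S_+}\tag{7}$$
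is onto. Since $K\otimes K$ has rank $d^2$, the vectors $\Theta^{jk}\in\mathbb R^d$ can be prescribed independently. It remains to fix $j,k$ and show that the forms $\Theta_j+\Theta_k-\Theta_i$, for $(i,j,k)\in S_+$, are linearly independent.

- If $j\ne k$, then $i\ne0$. The forms are among $\Theta_j$, $\Theta_k$ and $\Theta_j+\Theta_k-\Theta_i$ with $i\notin\{0,j,k\}$.
- If $j=k$, then $i\neq j$, because $\mathcal V$ is not skewed. The forms are among $2\Theta_j$ and $2\Theta_j-\Theta_i$ with $i\notin\{0,j\}$.

Both lists are independent, which proves the claim.

*The exact solution.* Fix $\theta^*\in O$ and put $g=1-t\theta^*/L$. The function
$$F(t,\theta)=\frac1t\Big(H_{ijk}-\frac{g_i}{g_jg_k}\Big)_{(i,j,k)\in S_+}$$
extends analytically to $t=0$. When $t=0$ and all $\theta^\nu$ equal $\theta^*$, it vanishes, and its differential in $\theta$ is $1/L$ times the map (7). The implicit function theorem gives $\theta^\nu(t)\to\theta^*$ with $F(t,\theta(t))=0$. For small $t$, the differential in $\theta$ is still onto at this solution.

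Set $a=a^*/g$, $B=b^*g$ and $C=c^*g$. Then $q_{ijk}=a^*_ib^*_jc^*_k$ on all of $S$. For small $t>0$ we have $f^\nu\in\mathcal U$, because $\theta^\nu(t)\in O$. We also have $a,b^\nu,c^\nu\in\mathcal U$, because their limits as $t\to0$ lie in $\mathcal U$.

Finally, varying $\theta$ with $a,B,C$ fixed moves the coordinates in $S_+$ in every direction and fixes the others. Varying $B$ and $C$ moves the others in every direction. So the fan is regular. ∎

We can now prove the criterion.

**Theorem 5.2.** *Let $Q$ be an irreducible, time-reversible rate matrix, and let $\mathcal V$ be a commutative model.*

1. *Some non-treelike network evolving under $Q$ has the distribution of a tree evolving under some reversible rate matrix if and only if $Q$ is not skewed. In that case, fix any $\varepsilon>0$ and put $Q'=Q+\varepsilon(e^Q-I)$. Then every binary tree on at least three leaves evolving under $Q'$ is mimicked in this way.*
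2. *Some non-treelike network evolving under $\mathcal V$ has the distribution of a tree evolving under $\mathcal V$ if and only if $\mathcal V$ is not skewed. In that case, every binary tree on at least three leaves whose matrices in $\mathcal V$ have positive entries is mimicked in this way.*

*In both cases the network can be chosen with a non-trivial 3-blob in place of each tree vertex of the tree.*

*Proof.* Theorem 3.2 settles the skewed cases. Otherwise, consider a tree over an admissible set $\mathcal U$. Take its tree vertices one at a time, and use Proposition 5.1 to replace each vertex and its three current edges by an equivalent blob fragment. All edges remain in $\mathcal U$, so the process can be continued, and the distribution never changes. Taking $\mathcal U=\mathcal U_{\mathcal V}$ proves (2).

For (1), $Q'$ is a reversible rate matrix, and
$$e^{tQ'}=\sum_{p\ge0}e^{-\varepsilon t}\frac{(\varepsilon t)^p}{p!}\,e^{(t+p)Q}.$$
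This mixture gives positive weight to the affinely independent points $a(t),\dots,a(t+d)$. Its vector therefore lies in $\mathcal U_Q$. Carry out the replacements over $\mathcal U_Q$, and then apply Lemma 4.2 to every edge. ∎

**Remark 5.3.** The matrices $Q$ and $Q'$ have the same eigenspaces. If $Q$ is a K2P matrix, then so is $Q'$, and their transition-transversion ratios can be arbitrarily close. Some difference is needed when $d\ge2$. If the tree also evolves under $Q$, each pairwise distance $\ell$ in the network satisfies $\mathbb E\,e^{-\lambda_i\ell}=e^{-\lambda_it}$ for $i=1,2$ and a single $t$. Jensen's inequality makes $\ell$ constant. Then $\Delta=0$ for all triples, and the network is treelike.

### 5.2. Hidden $n$-blobs (K3P)

The networks above display only one tree topology. We now show that K3P can also conceal conflicting topologies. Throughout this section $\mathcal U=\mathcal U_{\rm K}$. For $j,k\ge1$ there is exactly one $i$ with $(i,j,k)\in S$. It is $0$ if $j=k$, and the remaining non-zero index otherwise.

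The main step is that a blob can imitate an edge of zero or negative length.

**Lemma 5.4.** *Let $c\ge1$ be a scalar. For all sufficiently small scalars $s>0$, the point $\operatorname{star}(s,s,c)$ is realized by a blob fragment over $\mathcal U$.*

*Proof.* Put $\varepsilon=1/(8c)$ and let $0<\gamma<\varepsilon$. Take a fan with branches $\nu=0,1,2,3$ and $a=f^0=\frac12$. For $\nu\ge1$, let $f^\nu$ have $\nu$-th coordinate $\varepsilon\gamma$ and other coordinates $\gamma$. These vectors lie in $\mathcal U$.

Write $b^\nu=4\beta y^\nu/f^\nu$ and $c^\nu=4W^\nu$, where $\beta>0$ is a scalar and $\sum_\nu y^\nu_j=1$ for $j=1,2,3$. Then $B=\beta$. By (6), the fan realizes $\operatorname{star}(\gamma/2,\beta/\gamma,c)$ exactly when, for all $j,k\ge1$,
$$\sum_\nu W^\nu_kf^\nu_k=c\gamma,\qquad \sum_\nu y^\nu_jW^\nu_k\Big(\frac{f^\nu_i}{f^\nu_j}-f^\nu_k\Big)=\begin{cases}c(\gamma^{-1}-\gamma)&j=k,\\ c(1-\gamma)&j\ne k.\end{cases}\tag{8}$$

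First take $y^\nu_j=\mathbf 1\{\nu=j\}$. Then (8) is a triangular, non-singular linear system in the twelve unknowns $W^\nu_k$. Its solution is $W^j_j=w$, $W^j_k=w'$ for $j\ne k$, and $W^0_k=2\gamma(c-2w'-\varepsilon w)$, where
$$w=\frac{1-\gamma^2}{8(1-\varepsilon^2\gamma^2)},\qquad w'=\frac{1-\gamma}{8(1-\varepsilon\gamma)}.$$
As $\gamma\to0$, we have $c^\nu\to\frac12$ for $\nu\ge1$, while $c^0$ is a positive scalar tending to zero. Fix $\gamma$ so that all $c^\nu$ lie in $\mathcal U$.

Now perturb the $y^\nu$ to make them positive, keeping their sum. The system remains non-singular, and its solution still has $c^\nu\in\mathcal U$. Every sufficiently small multiple of a positive vector lies in $\mathcal U$, so we can choose $\beta$ with all $b^\nu\in\mathcal U$.

Varying $W$ moves the twelve coordinates with $k\ge1$ in every direction and fixes the coordinates $q_{ii0}$. Varying the $b^\nu$ moves the latter in every direction. So the fan is regular, and Lemma 4.3 applies. Multiplying two terminal edges by scalars in $(0,1)$ gives the claim for all $s<\min(\gamma/2,\beta/\gamma)$. ∎

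An *$(r,s)$-star* is a fragment consisting of one vertex with an edge from the input and edges to $r$ outputs, all with vector $s$.

**Lemma 5.5.** *Let $r\ge2$. For all sufficiently small $s>0$, the $(r,s)$-star is equivalent to a binary fragment over $\mathcal U$ in which every non-terminal cut edge separates the first output from the last, and the last two outputs have the same parent.*

*Proof.* For $r=2$ the star itself will do. For $r>2$, fix a value $s'$ that works for $r-1$, and let $s<s'$ be small. Multiply the output edges of the fragment for $(r-1,s')$ by $s/s'$. Attach its input to the second output of the fragment in Lemma 5.4 with $c=1/s'$.

In the resulting conditional law, the two star centres are joined by $M(1/s')M(s')=I$. We therefore obtain the law of the $(r,s)$-star. The fragment is a chain of blobs ending in a tree vertex, so it has the stated properties. ∎

**Lemma 5.6.** *Let $s,a,b,c\in\mathcal U$. Then $\operatorname{star}(sa,b,c)$ is realized by a fragment over $\mathcal U$ of the following form. Two edges with vector $s$ leave the input. One leads to a blob fragment $\Gamma$ with two outputs, and the other to a reticulation $r$. The first output of $\Gamma$ is the first output of the fragment. The second output edge of $\Gamma$ enters $r$, and the edge leaving $r$ leads to the second output.*

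*Proof.* Give the edge leaving $r$ a vector $\tau\in\mathcal U$ so close to $1$ that $c/\tau\in\mathcal U$. Let $r$ choose the direct edge with probability $\delta$. If $\Gamma$ has coordinates $\Gamma_{ijk}$, with $\Gamma_{000}=1$, then the fragment has coordinates
$$\tau_k\big((1-\delta)s_i\Gamma_{ijk}+\delta s_js_k\Gamma_{jj0}\big).$$
Take
$$\Gamma_{ijk}=\frac{a_ib_jc_k/\tau_k-\delta\,a_jb_js_js_k/s_i}{1-\delta}.$$
Then $\Gamma_{jj0}=a_jb_j$, and the coordinates equal $s_ia_ib_jc_k$. As $\delta\to0$, the point $(\Gamma_{ijk})$ tends to $\operatorname{star}(a,b,c/\tau)$. By Proposition 5.1 it is realized for small $\delta>0$. ∎

**Theorem 5.7.** *There is an absolute constant $\ell^*$ with the following property. Let $\mathcal T$ be an unrooted binary tree on $n\ge4$ leaves, with a continuous-time K3P matrix on each edge. Suppose that on every edge the expected number of substitutions of each of the three types exceeds $\ell^*$. Then $\mathcal T$ has the same distribution as a network that has a non-trivial $n$-blob and continuous-time K3P matrices on all its edges.*

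*Proof.* Fix a scalar $s$ for which Lemma 5.5 holds with $r=2,3,4$. With $\ell^*=-\frac12\log s$, the hypothesis says that all edge vectors lie in $s^2\mathcal U$.

**Claim.** Let a binary fragment be a tree with at least two outputs. Suppose that its input edge lies in $s\mathcal U$ and its other edges lie in $s^2\mathcal U$. Then it is equivalent to a binary fragment over $\mathcal U$ whose only cut edges are terminal.

We use induction on the number of outputs. For two outputs there is nothing to prove. Otherwise let $u$ be the head of the input edge.

For each child $v$ of $u$ that is not an output, write the edge $(u,v)$ as an edge $s$ followed by an edge in $s\mathcal U$. Apply the induction hypothesis to the subtree starting with the second edge, obtaining a fragment $F_v$. The input edge of $F_v$ ends in a tree vertex. Replace that vertex, its three edges and the preceding edge $s$ by the fragment of Lemma 5.6. The child $v$ now accounts for two edges leaving $u$, each with vector $s$.

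Split off a factor $s$, next to $u$, from each remaining edge at $u$. Then $u$ is the centre of an $(r,s)$-star with $r\le4$. Replace this star using Lemma 5.5, ordering its outputs so that the first and last belong to the same child. Suppressing vertices of degree two gives an equivalent binary fragment over $\mathcal U$.

The two edges belonging to a child $v$ lie on a common cycle. This cycle passes through the input edge and second output edge of the corresponding $\Gamma$. For the child with the first and last outputs, it also contains every non-terminal cut edge of the fragment from Lemma 5.5. Every other non-terminal edge either lies in an inserted blob, or lay on a cycle of some $F_v$ and still lies on a cycle. This proves the claim.

Now root $\mathcal T$ on a pendant edge, so that the edge from the root to that leaf has vector $s$. The other edge at the root lies in $s\mathcal U$. Applying the claim to the subtree that it starts gives the required network. ∎

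For $n=4$, suppose that $\mathcal T$ has split $12|34$ and is rooted next to leaf $1$. The last two outputs of the star lead to leaf $2$ and to a reticulation above leaf $3$ or $4$. The network thus displays a quartet that conflicts with $\mathcal T$, although the two distributions are equal.

This cannot happen under K2P. Englander et al. [7] proved that under JC and K2P, with all edge eigenvalues $a_i$ and mixing parameters in $(0,1)$, the distribution of an arbitrary network determines its displayed quartets and its tree-of-blobs. The latter is the tree obtained by contracting all blobs and suppressing vertices of degree two. Together with Theorems 3.2, 5.2 and 5.7, this gives the following classification.

**Corollary 5.8.** *Let $m\ge3$. With edge-specific matrices, some network with a non-trivial $m$-blob has the distribution of a binary tree under the same model*

- *for no $m$ under JC;*
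- *exactly for $m=3$ under K2P;*
- *for every $m$ under K3P, and hence under the strand symmetric and general Markov models, which contain K3P.* ∎

## 6. Discussion

For a reversible rate matrix, and for commutative models, tree-network distinguishability is decided by the third moments of eigenvectors. A skewed eigenvector supplies the inequality (5), which no amount of further reticulation can reverse. Without one, networks fill a neighbourhood of each three-leaf tree distribution with admissible edges. The positive result covers almost every GTR matrix for nucleotides or amino acids, and it does not require the rate matrix of the competing tree to be known.

The mimicking networks use specially chosen parameters and may have high level. They do not conflict with generic identifiability results, or with results that compare level-1 networks only with each other. They do show that, under the Kimura models, a perfect fit to a tree does not establish a treelike history. Under a skewed model with constant rates and bounded distances, small values of $\Delta$ already limit the conflict that can be present (Proposition 3.4).

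Several questions remain. Theorem 3.3 does not cover a tree with less rate variation than the network, so it does not settle GTR+$\Gamma$ with an unknown shape parameter. We do not know whether the long branches in Theorem 5.7 are necessary. We also do not know whether the tree-of-blobs of an arbitrary network is identifiable at all parameter values under a generic GTR matrix, or what should replace skewness for non-reversible rate matrices.

## Appendix A. Further Proofs

*Proof of Proposition 3.4.* All implied constants depend only on $D$. Since $\ell_0\le D$, we may assume that $\Delta^*\le1$. Let $h_p$ be the random history of length $p$, as in Lemma 3.1, and put
$$M_{xy}(p)=\mathbb E[e^{-\ell_{xy}}\mid h_p]\in[e^{-D},1],\qquad \xi_{xy}(p)=M_{xy}(p+1)/M_{xy}(p).$$
Each $\xi_{xy}(p)$ has mean one given $h_p$.

For a triple $x,y,z$, let $G=(M_{xy}M_{xz}M_{yz})^{1/2}$ and $H(p)=\mathbb E[e^{-\ell_{xyz}}\mid h_p]$. Then $G(p)=e^{\Delta_{h_p}/2}H(p)$. At a step that leaves the path between $x$ and $y$ unaffected, we have $\xi_{xy}=1$, and so
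$$\mathbb E[G(p+1)\mid h_p]=G(p)\Big(1-\tfrac12\,\mathbb E\big[(\sqrt{\xi_{xz}}-\sqrt{\xi_{yz}})^2\mid h_p\big]\Big).$$
Every step has this form for some pair, and $H$ is a martingale. Thus $G-H$ is a non-negative supermartingale with initial value $O(\Delta^*)$. The quantities $G$, $H$ and $\xi$ are bounded above and away from zero. It follows that
$$\mathbb E\sum_p(\xi_{xz}-\xi_{yz})^2=O(\Delta^*),\qquad \mathbb E\,\Delta_{h_T}=O(\Delta^*).\tag{9}$$
Here the sum is over the steps at which the lineages of $x$ and $y$ both avoid $r_{p+1}$, and $T$ is any stopping time.

Label the four leaves so that, at $p=0$, the product $P=M_{12}M_{34}$ is at least $M_{13}M_{24}$ and $M_{14}M_{23}$. Let $T$ be the first $p$ for which at least two of the four lineages contain $r_{p+1}$, or the number of reticulations if there is no such $p$. Before $T$, each step changes at most one factor of each product. So the three products, stopped at $T$, are martingales.

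Put $R=M_{13}M_{24}/P$, so that $R(0)\le1$. Stopped at $T$, this is a martingale for the measure with density $P(T)/P(0)\in[e^{-2D},e^{2D}]$. A step involving only leaf $1$ multiplies $R$ by $\xi_{13}/\xi_{12}$, and similarly for the other leaves. Orthogonality of martingale increments and (9) give
$$\mathbb E\,(R(T)-R(0))^2=O(\Delta^*).\tag{10}$$

The history $h_T$ determines the displayed quartet and the two pendant paths of one of its cherries. This is clear if $h_T$ is complete. Otherwise, take a cherry of the subtree formed below $r_{T+1}$ by the lineages that contain it.

Suppose that the quartet is $13|24$ and that this cherry is $\{1,3\}$; the case $\{2,4\}$ is symmetric. The two known pendant lengths cancel in $R(T)$. With $\Delta_{h_T}$ taken for the triple $1,2,4$, we obtain
$$R(T)=e^{-\Delta_{h_T}}\left(\frac{\mathbb E[e^{-\ell_{24}}\mid h_T]}{\mathbb E[e^{-\ell_{24}-\ell_0}\mid h_T]}\right)^{2}.$$
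Using $\log t\ge1-1/t$ and $e^{-\ell_{24}}(1-e^{-\ell_0})\ge e^{-2D}\ell_0$, we find
$$2e^{-2D}\,\mathbb E[\ell_0\mid h_T]\le\Delta_{h_T}+\log R(T)\le\Delta_{h_T}+|R(T)-R(0)|.$$
By (9) and (10), the expectation of $\ell_0$ over the switchings that display $13|24$ is $O(\sqrt{\Delta^*})$. The same argument applies to $14|23$. ∎
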